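# Subextensive chaos: local entropy and the Lyapunov spectrum of globally coupled maps

Claude

*Autonomous unpublished manuscript*

***Abstract:*** We determine the large-$N$ Lyapunov spectrum of $N$ noisy analytic circle maps coupled through their mean field. Takeuchi, Chaté, Ginelli, Politi and Torcini predicted that such a spectrum is flat, apart from two bands of order $\log N$ exponents. We prove this with no assumption on the collective motion. When that motion is ergodic, we compute the shape of the bands from the local entropy of a single unit. When it settles to an equilibrium, we also find the limit of the largest exponent, which in general differs from the predicted value.

***Keywords:*** globally coupled maps, Lyapunov exponents, local entropy, Cole–Hopf transformation, stochastic control, mean field limit

## 1. Introduction

### 1.1. Overview of the main results

Globally coupled maps are a basic model of chaos in high dimension. We study the system
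$$
x_i^{t+1}=g(x_i^t)+m^t+\xi_i^t,\qquad m^t=\frac1N\sum_{j=1}^N\phi(x_j^t), \tag{GCM}
$$
where the units $x_i^t$ lie on the circle and the $\xi_i^t$ are independent noises. Let $\lambda_1\ge\dots\ge\lambda_N$ be its Lyapunov exponents. For large $N$ a unit feels only the field $m^t$, which suggests that every exponent approaches the stationary average
$$
\lambda_*=\mathbb E\log|g'(x_1^0)|.
$$
Takeuchi et al. (2011) argued from simulations and a diffusion approximation that this fails for about $\log N$ exponents at each end of the spectrum. To our knowledge their prediction has remained unproved.

We prove it in Theorem 12. For small $\epsilon>0$ and large $N$,
$$
\#\{k:\lambda_k>\lambda_*+\epsilon\}\ \asymp\ \#\{k:\lambda_k<\lambda_*-\epsilon\}\ \asymp\ \epsilon^{-2}\log N .
$$
To describe the bands, let $\Lambda(p)$ be the growth rate of $\mathbb E\prod_t|g'(y^t)|^p$ for one unit $y^t$ driven by the limiting field. If that field is ergodic, Theorem 13 gives
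$$
\lambda_{\lfloor h\log N\rfloor}\ \to\ \frac{\Lambda(p)}p,\qquad p=\max\{s\in[0,1]: s\Lambda'(s)-\Lambda(s)\le 1/h\}.
$$
Negative values of $p$ describe the lower band. The upper band begins with a plateau at height $\Lambda(1)$. When the field settles to an equilibrium, $\lambda_1$ converges to the larger of $\Lambda(1)$ and the collective growth rate (Theorem 16).

The setting is suggested by Chaudhari et al. (2017). They identify the Elastic-SGD algorithm of Zhang et al. (2015) with descent on the local entropy, by exchanging an average over coupled workers for a time average along one worker. Through the Cole–Hopf transformation, they read the local entropy as the value of a control problem.

A similar exchange arises for tangent vectors. Here the quantity averaged over the units is a product along a trajectory, so rare units matter. Among $N$ units there is one that behaves like an optimally controlled unit with a budget of $\log N$ (Sec. 4).

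The main difficulty is that tangent vectors have signs, so the contribution of that unit might cancel. In Sec. 6 we follow about $\log N$ tangent vectors at once. They keep the rank-one coupling occupied at every step, which lets us isolate a single term.

## 2. Background

### 2.1. Globally coupled maps

Let $\mathbb T=\mathbb R/\mathbb Z$, $a=g'$ and $b=\phi'$. We assume throughout:

- **(A1)** The maps $g:\mathbb T\to\mathbb T$ and $\phi:\mathbb T\to\mathbb R$ are real analytic. None of $a$, $b$, $a+b$ vanishes identically, and $1\notin\operatorname{span}(a,b)$.
- **(A2)** The $\xi_i^t$ are i.i.d. with a Lipschitz density $q$ on $\mathbb T$, and $K^{-1}\le q\le K$ for some $K$.

Gaussian noise of any positive variance satisfies (A2). The standard coupling of Kaneko (1990) is $g=(1-\gamma)F$, $\phi=\gamma F$ with $0<\gamma<1$. It satisfies (A1) for every nonconstant periodic analytic $F$. Each unit applies $F$ and is then pulled toward the average, as in Elastic-SGD.

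By (A2), the chain has a unique stationary law. We work with the stationary process for $t\in\mathbb Z$, whose units are exchangeable. Write $\mathcal F_t=\sigma(x^s:s\le t)$, $a_i^t=a(x_i^t)$ and $b_i^t=b(x_i^t)$. Each $x_i^t$ has density at most $K$, so $\log|a_i^t|$ is bounded in $L^2$.

Constants $C$ may depend on $g,\phi,q$ and on a compact range of $p$, but never on $N$.

### 2.2. Lyapunov exponents

The Jacobian of (GCM) is
$$
J_t=\operatorname{diag}(a_i^t)+\tfrac1N\mathbf 1\,(b^t)^{\top},
$$
and the exponents are defined by
$$
S_k=\lambda_1+\dots+\lambda_k=\lim_{T\to\infty}\tfrac1T\,\mathbb E\log\|\wedge^k(J_T\cdots J_1)\|.
$$
They are finite because $\det J_t$ is a nonzero analytic function of $x^t$. To treat both ends of the spectrum together, set
$$
S_k^+=S_k,\qquad S_k^-=S_{N-k}-N\lambda_* .
$$
Both sequences are concave in $k$. Their $k$-th increments are $\lambda_k$ and $-\lambda_{N+1-k}$.

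### 2.3. The mean field

Given a sequence $\omega=(\omega_t)$, a *driven unit* is the chain
$$
y^{t+1}=g(y^t)+\omega_t+\xi^t. \tag{1}
$$
Let $\mathcal T\mu$ be the law of $g(y)+\int\phi\,d\mu+\xi$ when $y\sim\mu$. If $\mu^0$ is the empirical measure of $x^0$, the *predicted field* is $\hat m^t=\int\phi\,d(\mathcal T^t\mu^0)$. The following law of large numbers is standard.

**Lemma 1.** *Fix $n$, $\delta>0$ and a continuous $f$ on $\mathbb T^{n+1}$. Except with probability exponentially small in $N$, the average $\frac1N\sum_if(x_i^0,\dots,x_i^n)$ is within $\delta$ of the mean of $f(y^0,\dots,y^n)$, where $y^0\sim\mu^0$ and $\omega=\hat m$. In particular, $|m^n-\hat m^n|\le\delta$ except with such probability.*

*Proof.* Use induction on $n$. Given $\mathcal F_{n-1}$, Hoeffding's inequality replaces the average by its conditional mean. This mean is the empirical average of a continuous function of $(x_i^0,\dots,x_i^{n-1})$ and the parameter $m^{n-1}$. Apply the induction hypothesis to $\phi$, and to this function for a finite net of parameter values. ∎

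Let $\mathbf P_N$ be the law of $m=(m^t)$. These laws are stationary and supported on one compact set, so every subsequence has a convergent subsequence. Some of our results use one of two further hypotheses:

- **(E)** $\mathbf P_N$ converges to an ergodic law $\mathbf P$.
- **(S)** $\mathcal T^t\mu$ converges weakly to a measure $\rho$, uniformly in $\mu$.

Hypothesis (E) permits periodic, quasiperiodic and chaotic fields. Hypothesis (S) holds if $\operatorname{Lip}(q)\|\phi\|_\infty<1/K$, since $\mathcal T$ then contracts total variation.

Under (S), apply Lemma 1 from a time far in the past. Its conclusion then holds with $y^0\sim\rho$ and the constant field $m_*=\int\phi\,d\rho$. Thus (S) implies (E).

### 2.4. Extensivity and coupling sensitivity

Ruelle (1982) proposed that the exponents of a large system have a limiting density. Daido (1984) observed that very weak coupling shifts exponents by an inverse logarithmic amount. Livi et al. (1992) related this effect to the random energy model of Derrida (1981).

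For global coupling, Takeuchi et al. (2011) predicted the two bands. Their approximation gives $\lambda_*+D/2$ as the limit of $\lambda_1$, where $D$ is the variance per unit time of $\sum_t\log|a_1^t|$, with corrections of order $1/\log N$. Velasco et al. (2021) revisited the largest exponent for positive multipliers and found power-law corrections instead. Both studies are heuristic and numerical. Rigorous work has mainly concerned the operator $\mathcal T$ (Tanzi, 2023).

Sums over paths with signed weights were analysed by Cook and Derrida (1990) and, rigorously on trees, by Derrida et al. (1993). Our upper bound uses the fractional moments familiar from that subject, which go back to Kahane and Peyrière (1976). Lemma 10 adapts the idea of Mahler (1962) that the logarithmic mean of a polynomial controls each of its coefficients.

## 3. Local entropy of a driven unit

Let $\mathcal D=\{p:\int|a|^p<\infty\}$. If $a$ has no zeros, $\mathcal D=\mathbb R$. Otherwise $\mathcal D=(-1/\nu,\infty)$, where $\nu$ is the highest order of a zero. For $p\in\mathcal D$ and the chain (1) started at $y$, define
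$$
A_n=\sum_{t=1}^n\log|a(y^t)|,\qquad U_n(p;y,\omega)=\log\mathbb E\,e^{pA_n}.
$$
We omit $y$ when $y=0$, and primes denote derivatives in $p$. With $\theta$ the time shift,
$$
U_{n+1}(p;y,\omega)=\log\int q(z-g(y)-\omega_0)\,e^{p\log|a(z)|+U_n(p;z,\theta\omega)}\,dz. \tag{HJB}
$$
For Gaussian $q$, this is the local entropy operation, up to sign, evaluated at $g(y)+\omega_0$.

**Lemma 2.** *The following hold uniformly in $y$, $\omega$ and $n$.*

1. *Changing $y$ changes $U_n$ by at most $C$. Replacing $\omega$ by $\tilde\omega$ changes it by at most $C\sum_{t<n}|\omega_t-\tilde\omega_t|$.*
2. *$|U_{n+l}(p;\omega)-U_n(p;\omega)-U_l(p;\theta^n\omega)|\le C$.*
3. *$|U_n-n\log\int|a|^p|\le n\log K$.*
4. *$n/C\le U_n''\le Cn$.*

*Proof.* The path has density $\prod_tq(y^{t+1}-g(y^t)-\omega_t)$, and $\log q$ is bounded and Lipschitz. This gives parts 1 and 3. Part 2 follows from part 1 and the Markov property.

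For part 4, $U_n''$ is the variance of $A_n$ under the law tilted by $e^{pA_n}$. Let $\pi_p$ be the probability density proportional to $|a|^p$. The tilted law is a Markov chain with transition densities between $K^{-4}\pi_p$ and $K^4\pi_p$. By Doeblin's condition its covariances decay geometrically, which gives the upper bound.

Given the positions at even times, those at odd times are independent, with densities at least $K^{-4}\pi_p$. Each contributes at least $K^{-4}\operatorname{Var}_{\pi_p}(\log|a|)$ to the variance. This is positive because $a$ is not constant. ∎

**Remark 3 (Stochastic control).** By the Gibbs variational principle, $U_n(p)$ is the maximum of $p\,\mathbb E_QA_n-\mathrm{KL}(Q\,|\,P)$ over path laws $Q$, where $P$ is the law of (1). The optimal $Q$ achieves the mean stretch $U_n'(p)$ at the cost $pU_n'(p)-U_n(p)$.

From here to the end of Sec. 6, $N\to\infty$ along a subsequence with $\mathbf P_N\to\mathbf P$. Define
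$$
\Lambda(p)=\lim_{n\to\infty}\frac1n\int U_n(p;\omega)\,d\mathbf P(\omega),\qquad \mathcal I(p)=p\Lambda'(p)-\Lambda(p).
$$
By Lemma 2, the limit exists, $\Lambda(0)=0$, and $1/C\le\Lambda''\le C$ locally in the sense of distributions. So $\mathcal I$ is continuous, vanishes at $0$, and increases strictly as $p$ moves away from $0$. At a finite endpoint of $\mathcal D$ we have $\Lambda\to\infty$, and hence $\mathcal I\to\infty$.

**Lemma 4.** *If $\ell=\ell(N)\to\infty$, then $\mathbb E\,U_\ell(p;m)/\ell\to\Lambda(p)$. If $\mathbf P$ is ergodic, then $U_\ell(p;m)/\ell\to\Lambda(p)$ in $L^1$.*

*Proof.* Fix $n$. By Lemma 2, $U_\ell(p;m)/\ell$ is within $C/n+o(1)$ of an average of the variables $U_n(p;\theta^{jn}m)/n$. These are bounded and share one law, which converges to the law of $U_n/n$ under $\mathbf P$. Now let $n\to\infty$. In the ergodic case, $U_n/n\to\Lambda$ in $L^1(\mathbf P)$ by Kingman's theorem. ∎

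## 4. From one unit to the population

We first bound moments of several units. A *line* is a set $\{i\}\times\{1,\dots,n\}$.

**Lemma 5.** *Let $\omega$ be $\mathcal F_0$-measurable and $\mathcal G=\{|m^t-\omega_t|\le\delta\text{ for }0\le t<n\}$. Suppose $B\subset\{1,\dots,N\}\times\{1,\dots,n\}$ consists of $L$ lines and $L'$ further points. For $p\in\mathcal D$,*
$$
\mathbb E\Big[1_{\mathcal G}\prod_{(i,t)\in B}|a_i^t|^p\,\Big|\,\mathcal F_0\Big]\le C^{L'}\exp\big(L\,[U_n(p;\omega)+C+Cn\delta]\big).
$$
*Without the indicator, the left side is at most $C^{|B|}$.*

*Proof.* Integrate out $x^n,\dots,x^1$ in this order. Given $\mathcal F_{t-1}$, the coordinates of $x^t$ are independent. On $\mathcal G$, bound the density of a coordinate on a line by $e^{C\delta}$ times the transition density of (1). At the other points of $B$, bound it by $K$. The integral then factors, and Lemma 2 removes the dependence on the starting points. For the last claim, use the bound $K$ everywhere. ∎

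For lower bounds we need independence over about $\log N$ steps. A chaotic field can amplify the influence of one unit to order one in that time. We remove the influence with a control whose quadratic cost is small.

**Lemma 6.** *Let $G$ be a set of units and $\ell\ge1$. There is a process $(\tilde x^t)_{0\le t\le\ell}$ with $\tilde x^0=x^0$, driven by a field $\tilde m$, such that:*

1. *given $x^0$ and $\tilde m$, the units in $G$ are independent and follow (1) with $\omega=\tilde m$;*
2. *$\mathbb E|\tilde m^t-\frac1N\sum_i\phi(\tilde x_i^t)|^2\le C|G|/N^2$;*
3. *the laws of $\tilde x$ and $(x^t)_{0\le t\le\ell}$ are within $C(\ell|G|/N)^{1/2}$ in total variation.*

*Proof.* Let $\psi_t(y;\omega)$ be the mean of $\phi(y^t)$ under (1) with $y^0=y$. It involves only $\omega_0,\dots,\omega_{t-1}$. Define recursively
$$
\tilde m^t=\frac1N\sum_{i\notin G}\phi(\tilde x_i^t)+\frac1N\sum_{j\in G}\psi_t(x_j^0;\tilde m),\qquad \tilde x_i^{t+1}=g(\tilde x_i^t)+\tilde m^t+\xi_i^t .
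$$
The field $\tilde m$ is a function of $x^0$ and the noises outside $G$, which proves part 1. The difference in part 2 is a sum of $|G|$ conditionally independent centred terms of size $C/N$.

By (A2), two shifts of $q$ at distance $s$ have relative entropy at most $Cs^2$. By the chain rule and part 2, the law of $\tilde x$ has entropy at most $\ell N\cdot C|G|/N^2$ relative to that of $x$. Pinsker's inequality gives part 3. ∎

Fix $p_0\in(0,1)$ with $-p_0\in\mathcal D$. Choose $C_0\ge1$ so that $n/C_0\le U_n''\le C_0n$ on $[-p_0,p_0]$.

**Lemma 7.** *Let $\ell/\log N\to h\in(0,\infty)$, $|G|=\lfloor N/\log^2N\rfloor$ and $p\in\mathcal D$. Suppose that either*

*(i) $\mathbf P$ is ergodic and $h\,\mathcal I(p)<1$, or*

*(ii) $|p|\le p_0$ and $hC_0p^2\le1$.*

*Then, for either sign,*
$$
\liminf\ \frac1\ell\,\mathbb E\max_{j\in G}\Big(\pm\sum_{t=1}^{\ell}\log|a_j^t|\Big)\ \ge\ \pm\Lambda'(p).
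$$

*Proof.* Work first with $\tilde x$, and put $u(p)=U_\ell(p;\tilde m)$. By Lemmas 2 and 6, the conclusions of Lemma 4 hold for $u/\ell$. Since $0\le u''\le C\ell$, taking difference quotients gives the same conclusions for $u'/\ell$, with limit $\Lambda'$.

In both cases there is therefore a $\delta>0$ such that
$$
pu'(p)-u(p)\le(1-\delta)\log N
$$
with probability tending to one. In case (ii) this follows from $pu'-u\le C_0\ell p^2/2$.

By Chebyshev's inequality, $|A_\ell-u'(p)|\le C\sqrt\ell$ has tilted probability at least $1/2$. From any starting point, its untilted probability is then at least
$$
(2K^2)^{-1}\exp\big(-pu'(p)+u(p)-C\sqrt\ell\big)\ge N^{-1+\delta/2}.
$$
By conditional independence, some unit in $G$ realizes this event with probability tending to one.

Let $Y$ be the maximum in the statement divided by $\ell$, truncated from above at a constant larger than $\sup|u'(p)|/\ell$. Comparison with one fixed unit shows that $Y$ is bounded in $L^2$, for both $x$ and $\tilde x$. For $\tilde x$ we obtain $\mathbb EY\ge\pm\Lambda'(p)-o(1)$. Part 3 of Lemma 6 transfers this to $x$. ∎

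## 5. Upper bound via fractional moments

Column $j$ of $J_t$ is $a_j^te_j+b_j^t\mathbf 1/N$. So the minor with rows $I'$ and columns $I$ is
$$
J_t[I',I]=
\begin{cases}
\prod_{l\in I}a_l^t+\frac1N\sum_{j\in I}b_j^t\prod_{l\in I\setminus j}a_l^t,& I'=I,\\[2pt]
\pm\frac1N\,b_j^t\prod_{l\in I\setminus j}a_l^t,& I\setminus I'=\{j\},\\[2pt]
0,&|I\setminus I'|\ge2 .
\end{cases} \tag{2}
$$
Think of $I$ as the set of occupied units. At each step at most one particle hops, and a hop costs a factor $1/N$.

We also use an elementary inequality. Let $Y\ge0$, let $A>0$ be $\mathcal F_0$-measurable, and let $L\ge0$ be constant. If $\mathbb E[Y1_{\mathcal G}|\mathcal F_0]\le A$ and $\mathbb E[Y|\mathcal F_0]\le Ae^L$, then
$$
\mathbb E\log Y\le\mathbb E\log A+L\,\mathbb P(\mathcal G^c)+\log2 . \tag{3}
$$
This is Jensen's inequality applied to $Ye^{-L1_{\mathcal G^c}}/A$.

**Lemma 8.** *Let $0<p\le1$, $\pm p\in\mathcal D$ and $k=k(N)\to\infty$. Then*
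$$
p\,S_k^\pm\le k\Lambda(\pm p)+(1-p)\log N+o(k).
$$

*Proof.* For the plus sign, let $M_t=\wedge^kJ_t$. For the minus sign, let $M_t=(\wedge^{N-k}J_t)/\prod_ia_i^t$, indexed by complementary sets. Products of the $M_t$ grow at rate $S_k^\pm$.

By (2), column $I$ of $M_t$ is a sum of one term of modulus $\prod_{i\in I}|a_i^t|^{\pm1}$ and at most $2Nk$ hop terms. Here we count the diagonal terms containing $1/N$ as hops. A hop term is bounded by $C/N$ times the same product with one factor removed or added.

Fix $n$ and expand $M_n\cdots M_1e_I$. A term with $r$ hops has modulus at most
$$
(C/N)^r\prod_{(i,t)\in B}|a_i^t|^{\pm1}.
$$
At most $n$ elements of $I$ take part in a hop. Thus $B$ consists of $k-n$ lines and at most $n(n+1)$ further points.

Let $|V|_p$ be the sum of the $p$-th powers of the moduli of the entries of a matrix $V$. For a nonzero $\mathcal F_0$-measurable $V$, put $Y=|M_n\cdots M_1V|_p/|V|_p$. Use $|\sum z_i|^p\le\sum|z_i|^p$, and apply Lemma 5 with $\omega=\hat m$ and $\delta=1/n$. This gives
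$$
\mathbb E[Y1_{\mathcal G}|\mathcal F_0]\le A:=C_n(kN^{1-p})^n\exp\big(k\,[U_n(\pm p;\hat m)+C]\big),
$$
and $\mathbb E[Y|\mathcal F_0]\le Ae^{Ckn}$. By Lemma 1, $\mathbb P(\mathcal G^c)\to0$.

Apply (3) to successive blocks of length $n$, with $V$ the product over the earlier blocks. We obtain
$$
pS_k^\pm\le(1-p)\log N+\frac kn\Big(\int U_n(\pm p;\omega)\,d\mathbf P+C\Big)+o(k).
$$
Since $n$ is arbitrary, the lemma follows. ∎

## 6. Lower bound via a relay of units

### 6.1. Removing cancellations

Write $\mathbb E_{j,t}$ for expectation conditional on all the variables $x_i^s$ with $(i,s)\ne(j,t)$.

**Lemma 9.** *If $u\in\operatorname{span}(1,a,b)$ has coefficients that do not depend on $x_j^t$, then*
$$
\log\|u\|_\infty-C\le\mathbb E_{j,t}\log|u(x_j^t)|\le\log\|u\|_\infty .
$$

*Proof.* The conditional density of $x_j^t$ is proportional to
$$
q\big(x_j^t-g(x_j^{t-1})-m^{t-1}\big)\prod_iq\big(x_i^{t+1}-g(x_i^t)-m^t\big).
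$$
As $x_j^t$ varies, $m^t$ moves by at most $C/N$. So the logarithm of each factor with $i\neq j$ moves by at most $C/N$. The other two factors lie in $[K^{-1},K]$. Hence the conditional density is at most $C$.

It remains to bound $\int\log(1/|u|)$ uniformly over $\|u\|_\infty=1$. Regard $u$ as a holomorphic function of $w=e^{2\pi ix}$ near the unit circle. Given $u_0$, choose an annulus around the circle with no zeros of $u_0$ on its boundary.

All $u$ near $u_0$ have the same number of zeros $w_l$ in this annulus. The minimum modulus principle gives $|u(w)|\ge c\prod_l|w-w_l|$, with one constant $c>0$ for all such $u$. Each $\log|w-w_l|$ has nonnegative mean on the circle. Compactness of the unit sphere of $\operatorname{span}(1,a,b)$ finishes the proof. ∎

By the Cauchy–Binet formula, a minor of a product is a sum over paths of sets:
$$
(J_{T-1}\cdots J_0)[I_T,I_0]=\sum_{I_1,\dots,I_{T-1}}\ \prod_{t<T}J_t[I_{t+1},I_t]. \tag{4}
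$$
A *constraint* at $(j,t)$, where $0<t<T$, is one of the requirements $j\in I_t$ or $j\notin I_t$.

**Lemma 10.** *Fix a deterministic set $\mathcal R$ of pairs $(j,t)$, called free. Choose $I_0$, $I_T$ and at most $L$ constraints at free pairs, all as functions of the variables outside $\mathcal R$. Let $Z$ be the sum (4), and $Z'$ its restriction to paths obeying the constraints. Then*
$$
\mathbb E\log|Z|\ge\mathbb E\log|Z'|-CL .
$$

*Proof.* Impose the constraints one at a time. Suppose the next one is at $(j,t)$. This event does not depend on the value of $x_j^t$.

As a function of $x_j^t$, the current sum is $u=u_0+u_1$. The constant $u_0$ collects the paths with $j\notin I_t$, and $u_1\in\operatorname{span}(a,b)$ collects those with $j\in I_t$. By (A1), both $\|u_0\|_\infty$ and $\|u_1\|_\infty$ are at most $C\|u\|_\infty$. Lemma 9 then gives
$$
\mathbb E_{j,t}\log|u|\ge\mathbb E_{j,t}\log|u_i|-C,\qquad i=0,1.
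$$
Take expectations and sum over the constraints. ∎

### 6.2. The relay

Prescribing the positions of $k$ particles directly would lose $Ck$ per step, which is too much. But only one particle can hop at a time. If we force a hop at every step, four constraints per step determine the whole path.

**Lemma 11.** *If $k\ge3$, $G\neq\emptyset$ and $(k+2)|G|\le N$, then*
$$
S_k^\pm\ge\mathbb E\max_{j\in G}\Big(\pm\sum_{t=1}^{k-2}\log|a_j^t|\Big)-\log N-C .
$$

*Proof.* Choose disjoint groups $G_r$ of size $|G|$, indexed by $r$ modulo $k+2$. For each $t\in\mathbb Z$, let $i_t\in G_t$ maximize
$$
\pm\sum_{s=t+2}^{t+k-1}\log|a_i^s|,
$$
with ties broken by order within the group. For $j\in G_r$, declare $(j,s)$ free when $s-r\equiv0,1,k$ or $k+1$ modulo $k+2$. No $i_t$ depends on a free variable.

Put $H_t=\{i_{t-k},\dots,i_{t-1}\}$. The target path is $I_t=H_t$ for the plus sign and $I_t=H_t^c$ for the minus sign. Between times $t$ and $t+1$, it has one hop, between the distinct units $i_{t-k}$ and $i_t$.

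Take the endpoints in (4) from the target path. For every $t$, constrain the occupation of these two units at times $t$ and $t+1$ to agree with the target. By (2), a path of nonzero weight can make no other hop. So only the target path survives, and there are at most $4T$ constraints.

For the plus sign, the logarithm of the modulus of its weight at step $t$ is
$$
-\log N+\log|b^t_{i_{t-k}}|+\sum_{l=1}^{k-1}\log|a^t_{i_{t-l}}|.
$$
For the minus sign it is
$$
\sum_{i=1}^N\log|a_i^t|-\log N+\log|b^t_{i_t}|-\sum_{l=0}^{k}\log|a^t_{i_{t-l}}|,
$$
where the first sum has mean $N\lambda_*$.

The terms containing $b$, and those with $l\in\{0,1,k\}$, sit at free pairs. They have bounded expectation by Lemma 9. By stationarity and exchangeability, $\mathbb E\log|a^t_{i_{t-l}}|$ does not depend on $t$. Hence the terms with $2\le l\le k-1$ add up, in expectation, to the expected maximum in the statement. Apply Lemma 10, divide by $T$ and let $T\to\infty$. ∎

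Combining Lemmas 7 and 11, if $k/\log N\to h\in(0,\infty)$ and (i) or (ii) holds, then
$$
\liminf\frac{S_k^\pm}{\log N}\ge\pm h\Lambda'(p)-1 . \tag{5}
$$

## 7. The two bands

### 7.1. Size of the bands

**Theorem 12.** *Assume only (A1) and (A2). There are $C,\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0)$ and all large $N$, both*
$$
\#\{k:\lambda_k>\lambda_*+\epsilon\}\quad\text{and}\quad\#\{k:\lambda_k<\lambda_*-\epsilon\}
$$
*lie between $C^{-1}\epsilon^{-2}\log N$ and $C\epsilon^{-2}\log N$.*

*Proof.* By compactness, it suffices to argue along a subsequence with $\mathbf P_N\to\mathbf P$, provided the constants do not depend on $\mathbf P$. Put $\lambda=\Lambda'(0)$, $k=\lfloor h\log N\rfloor$ and
$$
\Phi^\pm(h)=\frac{S_k^\pm\mp k\lambda}{\log N}.
$$
Apply Lemma 8 with $p=h^{-1/2}$, and (5) with $p=\pm(C_0h)^{-1/2}$. Since $1/C_0\le\Lambda''\le C_0$ on $[-p_0,p_0]$, for $h\ge p_0^{-2}$ we get
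$$
C_0^{-3/2}\sqrt h-1-o(1)\le \Phi^\pm(h)\le(1+C_0/2)\sqrt h+o(1).
$$
So for every $h$ above a fixed threshold, $c_1\sqrt h\le \Phi^\pm(h)\le C_1\sqrt h$ when $N$ is large.

By concavity, the increment at $k$ lies between the slopes of the chords over $[h,(2C_1/c_1)^2h]$ and over $[h/2,h]$. After raising the threshold, this gives
$$
\lambda_k-\lambda,\quad \lambda-\lambda_{N+1-k}\ \in\ \big[c_2h^{-1/2},\ C_2h^{-1/2}\big]. \tag{6}
$$
Finally,
$$
\sum_{k<i\le N-k}\lambda_i=N\lambda_*+S_k^--S_k^+=N\lambda_*+O(\log N).
$$
With (6), this yields $\limsup|\lambda_*-\lambda|\le C_2h^{-1/2}$ for all large $h$. Thus $\lambda_*\to\lambda$. The theorem follows from (6) with $h=(c_2/2\epsilon)^2$ and $h=(2C_2/\epsilon)^2$. ∎

### 7.2. Shape of the bands

For $h>0$, let $p_-(h)<0<p_+(h)$ be the endpoints of the interval
$$
\{p\in[-1,1]\cap\mathcal D:\ h\,\mathcal I(p)\le1\}.
$$
Both are continuous in $h$. If $g$ has a critical point, as it always does for Kaneko's coupling, then $p_-(h)>-1$ for every $h$.

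**Theorem 13.** *Assume (E), and let $k/\log N\to h\in(0,\infty)$. Then*
$$
\lambda_k\to\frac{\Lambda(p_+(h))}{p_+(h)}.
$$
*If $p_-(h)>-1$, then also*
$$
\lambda_{N+1-k}\to\frac{\Lambda(p_-(h))}{p_-(h)}.
$$
*If instead $k\to\infty$ with $k=o(\log N)$, then $\lambda_k\to\Lambda(1)$.*

*Proof.* Fix $h$ and a sign. Write $p=p_\pm(h)$ and
$$
L(h')=\frac{h'\Lambda(p)+1-|p|}{|p|}.
$$
By Lemma 8, $\limsup S^\pm_{k'}/\log N\le L(h')$ whenever $k'/\log N\to h'>0$.

We claim that this bound is attained at $h'=h$. Suppose first that $h\mathcal I(p)=1$. Apply (5) to values tending to $p$ from the side of $0$. This gives the lower bound $\pm h\Lambda'(p)-1$, which equals $L(h)$.

In the remaining case the sign is plus, $p=1$, and $h<h_c:=1/\mathcal I(1)$. The ratio $S_k/k$ is nonincreasing in $k$. The first case, applied at $h_c$, therefore gives $S_k/k\ge\Lambda(1)-o(1)$. This proves the claim.

By concavity, the increment of $S^\pm$ at $k'$ is at most $\Lambda(p)/|p|+o(1)$ when $h'>h$. It is at least $\Lambda(p)/|p|-o(1)$ when $h'<h$. Now fix $h'$ and let $h$ approach it from both sides. Continuity of $p_\pm$ gives the first two statements.

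For the last statement, Lemma 8 gives $\lambda_k\le S_k/k\le\Lambda(1)+o(1)$. The matching lower bound follows from the first statement at $h_c$. ∎

**Remark 14 (The plateau).** Under (E) we have $\liminf\lambda_1\ge\Lambda(1)>\Lambda'(0)=\lim\lambda_*$, however weak the coupling. The plateau at $\Lambda(1)$ has length $\log N/\mathcal I(1)$. This is the time for which a budget of $\log N$ pays for the optimal control at $p=1$.

## 8. The largest exponent

In this section we assume (S), so that $|U_n(p;m_*)-n\Lambda(p)|\le C$.

### 8.1. The response of the field

Let $y^t$ be the stationary unit driven by $m_*$, and define
$$
\chi_l=\mathbb E\Big[b(y^l)\prod_{0<t<l}a(y^t)\Big],\qquad l\ge1 .
$$
Then $|\chi_l|\le Ce^{l\Lambda(1)}$. A *collective multiplier* is a root of
$$
\sum_{l\ge1}\chi_lz^{-l}=1,\qquad |z|>e^{\Lambda(1)}. \tag{7}
$$
Let $R$ be the largest modulus of such a root. If there is none, set $R=e^{\Lambda(1)}$.

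For the finite system, put
$$
\Pi_i(s,t)=\prod_{s<\tau<t}a_i^\tau,\qquad \chi_{t,s}=\frac1N\sum_ib_i^t\,\Pi_i(s,t),\qquad \beta_{t,s}=\frac1N\sum_i|\Pi_i(s,t)| .
$$
If $v^{t+1}=J_tv^t$ and $u^t=\sum_ib_i^tv_i^t$, then for $t\ge1$
$$
\begin{aligned}
v_i^t&=\Pi_i(0,t)\,v_i^1+\frac1N\sum_{1\le s<t}\Pi_i(s,t)\,u^s,\\
u^t&=\sum_ib_i^t\,\Pi_i(0,t)\,v_i^1+\sum_{1\le s<t}\chi_{t,s}\,u^s .
\end{aligned} \tag{8}
$$

**Lemma 15.** *Fix $r>e^{\Lambda(1)}$ and $\eta>0$, and let $T=\lceil\log^2N\rceil$. With probability tending to one, for all $-T\le s<t\le T+1$,*
$$
|m^s-m_*|\le\eta,\qquad\beta_{t,s}\le C_rr^{t-s},\qquad|\chi_{t,s}-\chi_{t-s}|\le\eta\,r^{t-s}.
$$

*Proof.* Choose $r_1\in(e^{\Lambda(1)},r)$ and a small $\delta\le\eta$. By Sec. 2.3, the event $\mathcal G$ that $|m^s-m_*|\le\delta$ throughout the window has probability tending to one.

Write $l=t-s$ and expand $\beta_{t,s}^L$ for an integer $L\ge1$. Apply Lemma 5 to the tuples of distinct units. There are $\vartheta<1$ and $l_0$, depending only on $r_1$, such that for $l\ge l_0$
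$$
\mathbb P(\mathcal G,\ \beta_{t,s}>r_1^l)\le\vartheta^{lL}+\frac{L(L-1)C^{lL}}N .
$$
The last term accounts for tuples with a repeated unit.

Take $L=\lceil\sqrt{\log N}/l\rceil$. Then $lL\ge\sqrt{\log N}$, and $lL\le2\sqrt{\log N}$ unless $L=1$. So the right side is $o(T^{-2})$. A union bound, together with the trivial estimate $\beta_{t,s}\le C^l$ for $l<l_0$, gives $\beta_{t,s}\le C_rr_1^l$ throughout the window.

Since $|\chi_{t,s}|\le C\beta_{t,s}$, the last inequality of the lemma follows for all $l$ above a fixed bound. The remaining values of $l$ are covered by Lemma 1, in the form stated under (S). ∎

### 8.2. The limit

**Theorem 16.** *Assume (S). Then $\lambda_1\to\log R$.*

*Proof.* **1. Upper bound.** Fix $r>R$ and $n$. The coefficient of $z^{-l}$ in $(1-\sum_j\chi_jz^{-j})^{-1}$ has modulus at most $C_rr^l$.

Let $\mathcal G$ be the event of Lemma 15, with $\eta\le1/n$ small enough in terms of $n$. On $\mathcal G$, the inverse of the triangular system for $u^1,\dots,u^n$ in (8) has entries at most $2C_rr^{t-s}$. Taking $v^1=e_j$, we get
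$$
\|J_n\cdots J_1e_j\|_1\le C_r\,n\sum_{s=1}^{n+1}r^{n+1-s}|\Pi_j(0,s)|\qquad\text{on }\mathcal G .
$$
By Lemma 5, uniformly in $j$,
$$
\mathbb E\big[1_{\mathcal G}\|J_n\cdots J_1e_j\|_1\,\big|\,\mathcal F_0\big]\le C_rn^2r^n .
$$
The norm never exceeds $C^n$. Apply (3) on successive blocks, as in Lemma 8. This gives $\limsup\lambda_1\le\log r+n^{-1}\log(2C_rn^2)$. Let $n\to\infty$ and then $r\downarrow R$.

**2. Growth over one window.** If $R=e^{\Lambda(1)}$, Theorem 13 completes the proof. Otherwise take a root $z$ of (7) with $|z|=R$. Choose $e^{\Lambda(1)}<r_1<r<R$ so that no root has modulus $r$. Work on the event of Lemma 15 for $r_1$. Constants in this step may depend on $r$ and $r_1$.

Consider sequences $(u^t)_{t\le T+1}$ with norm $\sup_tr^{T+1-t}|u^t|$, and let $X$ be convolution with $(\chi_l)$. The sequence $\zeta^t=z^{t-T-1}$ has norm one, and $X\zeta=\zeta$.

The reciprocal of $1-\sum_l\chi_lw^{-l}$ has an absolutely convergent Laurent series on $|w|=r$. Extend a sequence by zero, convolve it with the coefficients of this series, and restrict to $t\le T+1$. Since $X$ involves only earlier times, this defines a right inverse $W$ of $\mathrm{Id}-X$. Its norm is bounded independently of $T$.

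Obtain $\hat X$ from $X$ by changing the rows $1\le t\le T+1$. The new entries are $\chi_{t,s}$ for $-T\le s<t$, and zero otherwise. Then $\|\hat X-X\|\le C\eta+o(1)$. For small $\eta$, the equation
$$
u=\zeta+W(\hat X-X)u
$$
has a solution with $\|u-\zeta\|\le1/2$. It satisfies $u=\hat Xu$.

Put $v_i^1=\frac1N\sum_{-T\le s\le0}\Pi_i(s,1)u^s$. Then $\|v^1\|_1\le Cr^{-T}$, and $u^1,\dots,u^{T+1}$ solve (8). Since $|u^{T+1}|\ge1/2$, we have $\|v^{T+1}\|_1\ge1/C$. So with probability tending to one, the Euclidean operator norm of $M=J_T\cdots J_1$ is at least $r^T/(C\sqrt N)$.

To control the exceptional event, note that $M$ differs from $\operatorname{diag}\Pi_i(0,T+1)$ by a matrix of rank at most $T<N/2$. Hence $\|M\|$ is at least the $(T+1)$-th largest of the numbers $|\Pi_i(0,T+1)|$. The negative part of $\log\|M\|$ is therefore at most
$$
\frac2N\sum_i\big|\log|\Pi_i(0,T+1)|\big|,
$$
which is $O(T)$ in $L^2$. We conclude that
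$$
\mathbb E\log\|M\|\ge T\log r-o(T). \tag{9}
$$

**3. Joining the windows.** Let $t_l=l(T+2)$ and $M_l=J_{t_l+T}\cdots J_{t_l+1}$. Declare all variables at the times $t_l$ and $t_l-1$ free.

Choose $x_*$ with $a(x_*)\ne0$ and $a(x_*)+b(x_*)\ne0$. Let $J_*$ be the Jacobian when every unit is at $x_*$. Its inverse is bounded uniformly in $N$. Let $(i_l,j_l)$ index an entry of $M_lJ_*$ of largest modulus.

Apply Lemma 10 to paths of one particle, forced through $j_l$ at time $t_l$ and through $i_l$ at time $t_{l+1}-1$. The restricted sum is
$$
\prod_l\,(M_lJ_{t_l})_{i_lj_l}\,(J_{t_{l+1}-1})_{j_{l+1}i_l}.
$$
Each factor lies in $\operatorname{span}(a,b)$ as a function of one free variable. Evaluating the first at $x_*$ shows that its supremum is at least $\|M_l\|/(CN)$. The supremum of the second is at least $1/(CN)$. Lemma 9 now gives
$$
(T+2)\lambda_1\ge\mathbb E\log\|M\|-2\log N-C .
$$
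Since $\log N=o(T)$, (9) yields $\liminf\lambda_1\ge\log r$. Let $r\uparrow R$. ∎

**Example 17 (The sine map).** Take Kaneko's coupling with $a(x)=\alpha\cos2\pi x$, $\alpha>0$, and uniform noise. Then (S) holds, every $\chi_l$ vanishes, and $\Lambda(p)=\log\int|a|^p$. We find
$$
\lambda_*=\log\frac\alpha2,\qquad \lambda_1\to\log\frac{2\alpha}\pi,\qquad\mathcal I(1)=\log\pi-1 .
$$
The limiting gap $\lambda_1-\lambda_*$ is $\log(4/\pi)\approx0.24$, whereas the diffusion approximation gives $D/2=\pi^2/24\approx0.41$. The plateau contains about $6.9\log N$ exponents. For $\pi/2<\alpha<2$, a driven unit has a negative exponent and the field is stable, yet every sufficiently large system is chaotic.

## 9. Discussion

The two bands come from a balance. A population of $N$ units offers fluctuations of entropy cost up to $\log N$, and moving a tangent vector to a new unit costs a factor $1/N$. The local entropy $\Lambda$ converts the entropy cost into stretching. The diffusion approximation replaces $\Lambda$ by its second-order Taylor polynomial at $0$, which turns $\Lambda(1)$ into $\lambda_*+D/2$.

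Takeuchi et al. (2011) proposed their picture for globally coupled systems in general. Our proofs cover scalar units, additive coupling and noise of full support. They do not cover flows or noiseless maps, and they do not determine the finite-size correction to $\lambda_1$. For a non-constant ergodic field we obtain the bands, but only the lower bound $\Lambda(1)$ for the largest exponent.
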